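# Optimal Gain Functions: Exact Minimax Thresholds for Regression When Outliers Overwhelm

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical gain maximization (EGM), introduced by Feng and Wu, fits a regression function by maximizing a sum of kernel values of the residuals. It includes Tukey regression, truncated least squares, maximum correntropy and maximum consensus. Which gain one should use was left open. We answer this question with exact constants when the noise is small and almost all responses are outliers, whose conditional density is bounded but otherwise arbitrary.

For hypothesis spaces that include linear, polynomial and sparse models of growing dimension, we find the sample size at which each gain starts to recover the truth. One explicit gain reaches the threshold below which every estimator fails. For Gaussian noise it is the Epanechnikov kernel, so truncated least squares is exactly minimax. When the inliers are barely denser than the outliers, the efficiency of a gain equals the classical efficiency of the same kernel in density estimation: 98.7% for Tukey regression, 95.1% for correntropy, 93.0% for maximum consensus and zero for Geman–McClure regression. A tuning-free rule attains the optimal threshold. Finally, in dense uniform clutter, a softened EGM that sums likelihoods attains the threshold for nontrivial recovery over any finite hypothesis space.

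## 1. Introduction, Motivation, and Preliminaries

This paper studies regression when most responses are outliers. Given i.i.d. observations $(x_i,y_i)_{i=1}^n$ and a hypothesis space $\mathcal H$, Feng and Wu [9] proposed the EGM estimator

$$
\hat f=\arg\max_{f\in\mathcal H}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}{\sigma}\Big). \tag{1}
$$

Here $\phi$ is a *gain function*. For us this means an even function $\phi:\mathbb R\to[0,\infty)$ that is non-increasing on $[0,\infty)$ and has $0<\int\phi<\infty$. If $\phi$ is the noise density, (1) adds the likelihoods that maximum likelihood would multiply. Feng and Wu observed that the standard bounded losses are smoothing kernels turned upside down. They asked which gain should be chosen (their Question 1), and left this to be decided case by case.

When outliers are a minority, Huber's minimax theory [13] singles out a convex loss. The classical optimality results for bounded losses compare M-estimators with one another [11]. When outliers or very noisy observations are the majority, the known guarantees hold up to constants or larger factors [5, 7, 14]. Such guarantees cannot rank gains that differ by constant factors. Our aim is an exact minimax theory for this regime, in which EGM competes against all estimators.

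### 1.1 Problem Formulation

Let $X\sim\rho$, let every $f\in\mathcal H$ satisfy $|f|\le M$, and put $J=[-2M,2M]$. With probability $\alpha$ an observation is an inlier, $Y=f^\star(X)+s\varepsilon$. The density $q$ of $\varepsilon$ is a gain function with a finite moment of some positive order. The outliers may have any conditional law within a density band. Precisely, $\mathcal P(f^\star)$ is the set of laws whose conditional density is

$$
p(y\mid x)=\frac{\alpha}{s}\,q\Big(\frac{y-f^\star(x)}{s}\Big)+\omega(y\mid x),
\qquad aB\,\mathbb I_J(y)\le\omega(y\mid x)\le B. \tag{2}
$$

Here $B$ is a ceiling on the outlier density and $a\in[0,1]$ sets an optional floor. Without a ceiling, the outliers could imitate a second regression function. We assume $4MB<1$, so that the outliers are able to fill $J$.

The strength of the inliers is measured by

$$
\kappa=\frac{\alpha}{Bs}.
$$

We fix $q,a,\kappa,B,M$ and let $s\to0$. The inlier fraction then tends to zero. Both $\mathcal H$ and $\rho$ may depend on $s$. We judge an estimator by its worst-case success probability

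$$
\Pi(\hat f,r)=\inf_{f^\star\in\mathcal H}\ \inf_{P\in\mathcal P(f^\star)}\Pr\{\|\hat f-f^\star\|\le r\},
$$

where $\|\cdot\|$ is the $L^2(\rho)$ norm.

### 1.2 Motivating Scenarios

**Scenario I: arbitrary diffuse outliers ($a=0$).** The outliers may depend on $x$ and on $f^\star$, and they may form structures of their own. In computer vision such data are commonly fitted by maximum consensus [10] or truncated least squares [23]. The latter can be obtained by maximizing a likelihood over inlier labels; see, e.g., [19]. That derivation assumes uniform outliers and does not establish optimality.

**Scenario II: uniform clutter ($a=1$).** The log-likelihood is now the MLESAC score [23]. Parameter-free fitting rules for a known background appear in [17, 22]. The closest minimax results concern the detection of geometric objects in Gaussian noise [2] and of filaments in uniform point clouds [3].

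**Scenario III: kernel smoothing.** In density estimation the Epanechnikov kernel is optimal [8], and every other kernel has a known efficiency [21]. The correspondence in [9] between kernels and losses is formal. It suggests asking whether these efficiencies also govern regression.

### 1.3 Objectives and Contributions

- We find the exact sample complexity of EGM for every gain (Theorem 1).
- We show that no estimator beats the best gain. In fixed dimension this holds throughout the transition window (Theorem 2).
- We attain the optimal threshold without knowing any parameter of (2) (Theorem 3).
- We identify the efficiency of a bounded loss with the efficiency of its kernel (Theorem 4).
- We justify summing likelihoods without any structural assumption on the hypothesis space (Theorem 5).

Several tools are borrowed. Our least favorable law is of the kind Kassam [15] found for testing between two density bands. The functional $I(\phi)$ below is a Poisson form of the generalized mutual information of mismatched decoding [16]. The lower bounds use soft covering [12] and planting [1], in the spirit of all-or-nothing results for sparse regression [20]. The second-order analysis follows channel coding [18].

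### 1.4 Roadmap and Notation

Section 2 explains the threshold informally, and Section 3 derives the optimal gain. Section 4 states the main results. Section 5 treats general hypothesis spaces and Section 6 concludes. The theorems are proved in the appendix.

We write

$$
\nu=nBs,\qquad \psi_f(x,y)=\psi\Big(\frac{y-f(x)}{s}\Big),\qquad S_\psi(f)=\sum_{i=1}^n\psi_f(x_i,y_i),
$$

and $h(u)=u\log u-u+1$. We absorb the ratio $\sigma/s$ into the gain, and let $\hat f_\phi$ be any element of $\mathcal H$ that maximizes $S_\phi$ to within $1$. The covering number $\mathcal N(\mathcal H,\eta)$ is taken in the supremum norm, with centers in $\mathcal H$. Constants $C$ do not depend on $s$. "With high probability" means with probability tending to one, and $\Phi$ is the standard normal distribution function.

## 2. A First Look at the Threshold

This section is only a guide to the proofs. The outliers can hurt EGM in two ways.

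First, they can stay away from the graph of $f^\star$. The score $S_\phi(f^\star)$ is then about $\nu\int\phi\,(a+\kappa q)$.

Second, they can reach the ceiling everywhere else. A hypothesis $g$ whose graph misses that of $f^\star$ then has
$$
\log\mathbb E\,e^{\lambda S_\phi(g)}\approx\nu\int(e^{\lambda\phi}-1).
$$

So $g$ outscores the truth with probability about $e^{-\nu I(\phi)}$, where $I(\phi)$ is the resulting Chernoff exponent. If $\mathcal H$ contains $e^D$ essentially different hypotheses, EGM should succeed exactly when $\nu I(\phi)>D$.

## 3. Formulating the Optimal Gain

**Definition.** The *information* of a gain $\phi$ is

$$
I(\phi)=\max_{\lambda\ge0}\int\Big[\lambda\phi\,(a+\kappa q)-\big(e^{\lambda\phi}-1\big)\Big]\,dt. \tag{3}
$$

The maximum exists because the objective is continuous and tends to $-\infty$. Put

$$
u=\max\{a+\kappa q,\,1\},\qquad \phi^\star=\log u,\qquad I^\star=\int h(u).
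$$

We assume throughout that $I^\star>0$, which says that the inliers lift the density above the ceiling. Since $0\le\phi^\star\le\kappa q$, the function $\phi^\star$ is a gain.

**Proposition.** *Every gain satisfies $I(\phi)\le I^\star$. Equality holds if and only if $\phi$ is a multiple of $\phi^\star$ almost everywhere.*

*Proof.* For each $t$, the function $w\mapsto w\,(a+\kappa q(t))-(e^w-1)$ on $[0,\infty)$ has the unique maximizer $\log u(t)$. Its maximum value is $h(u(t))$. ∎

**Example 1 (truncated least squares).** Let $a=0$ and let $q$ be standard Gaussian. Put $\tau^2=2\log(\kappa/\sqrt{2\pi})$. Then
$$
\phi^\star(t)=\tfrac12(\tau^2-t^2)_+ ,
$$
which is the Epanechnikov gain with $\sigma=\tau s$. Integration gives
$$
I^\star=\kappa\Big[\tfrac12(\tau^2-3)\big(2\Phi(\tau)-1\big)+3\tau q(\tau)\Big].
$$

**Example 2 (sum and product of likelihoods).** If $a=1$, then $\phi^\star=\log(1+\kappa q)$. As $\kappa\to0$ we have $\phi^\star/\kappa\to q$, the sum of likelihoods. As $\kappa\to\infty$ we have $\phi^\star-\log\kappa\to\log q$, the product of likelihoods.

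## 4. A Sober Look at EGM When Outliers Overwhelm

### 4.1 Assumptions

Let $D=D(s)\to\infty$ with $\log D=o(\log(1/s))$. Call $\mathcal G\subset\mathcal H$ *full* if, for every fixed $k$, it contains $e^{D-o(D)}$ functions at mutual $L^2(\rho)$ distance at least $sD^k$.

**Assumption 1 (capacity).** $\mathcal H$ is full, and $\log\mathcal N(\mathcal H,sD^{-k})\le D+o(D)$ for every fixed $k$.

**Assumption 2 (transversality).** There are constants $A$ and $\gamma\in(0,1]$ such that
$$
\rho\{|f-g|\le t\,\|f-g\|\}\le At^\gamma
$$
for all $t>0$ and all $f,g\in\mathcal H$ with $\|f-g\|>0$.

Decreasing $\gamma$ if necessary, we also assume $\int|t|^\gamma q<\infty$. Assumption 1 says that $D$ is the entropy of $\mathcal H$ at the noise scale. Assumption 2 says that distant hypotheses rarely take nearby values.

**Example 3 (linear, polynomial and sparse regression).** Let $\rho$ be uniform on a cube of any dimension. Let $e_1,\dots,e_p$ be distinct orthonormal products of Legendre polynomials, of total degree at most a fixed number. Let $\mathcal H$ consist of all $\sum_j\theta_je_j$ with $\|\theta\|_1\le r_0$ and at most $d$ nonzero coefficients. Both assumptions hold with

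$$
D=\log\binom pd+d\log\frac1s,
$$

provided that $\log D=o(\log(1/s))$.

Indeed, Assumption 2 is the Carbery–Wright inequality [4]. It states that a polynomial $f$ of degree at most $j$ satisfies $\rho\{|f|\le t\|f\|\}\le Cj\,t^{1/j}$ for log-concave $\rho$. For a cover, round the coefficients toward zero to multiples of $s/(CdD^k)$. For a packing, choose $d$ coefficients to be positive multiples of $sD^k$ below $r_0/d$. The logarithms of both counts are $D+O(d\log D)$.

Assumptions 1 and 2 are in force for the rest of this section.

### 4.2 The Exact Threshold of Every Gain

**Theorem 1.** *Let $\phi$ be a gain and let $\nu/D\to c\in(0,\infty)$.*

1. *If $c\,I(\phi)>1$, there is a constant $L$ such that $\Pi(\hat f_\phi,Ls)\to1$.*
2. *If $c\,I(\phi)<1$, then $\Pi(\hat f_\phi,Ds)\to0$.*

Thus EGM reaches the noise level at sample size

$$
n_\phi=(1+o(1))\,\frac{D}{Bs\,I(\phi)}.
$$

No continuity is required of $\phi$, so maximum consensus is included.

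### 4.3 No Estimator Beats the Optimal Gain

**Theorem 2.**

1. *Let $\nu/D\to c$ with $0<c\,I^\star<1$. Then $\Pi(\hat f,sD^k)\to0$ for every estimator $\hat f$ and every fixed $k$. Moreover, there is a law $Q$, under which $Y$ is independent of $X$, with the following property. For every full $\mathcal G$, some mixture of the laws $P^n$ with $P\in\bigcup_{f\in\mathcal G}\mathcal P(f)$ is within $o(1)$ of $Q^n$ in total variation.*

2. *Suppose that the $o(D)$ terms in Assumption 1 are $o(\sqrt D)$. Put $V=\int u\log^2u$, and suppose that*
$$
\frac{\nu I^\star-D}{\sqrt{\nu V}}\to z\in\mathbb R .
$$
*Then for every fixed $k\ge4/\gamma$,*
$$
\lim\ \sup_{\hat f}\ \Pi(\hat f,sD^k)=\lim\ \Pi(\hat f_{\phi^\star},sD^k)=\Phi(z).
$$

We draw four consequences.

- The minimax sample size is $(1+o(1))D/(BsI^\star)$. EGM attains it if and only if its gain is a multiple of $\phi^\star$.
- With Gaussian noise and $a=0$, truncated least squares with cutoff $\tau s$ is exactly minimax. For example, if $\tau=2$, a linear model of dimension $d$ needs about $1.25\,d\log(1/s)$ inliers.
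- The transition is all-or-nothing. In Example 3 with $p=d$, the $\ell_1$ balls of radius $r_0/4$ around $\pm(r_0/2,0,\dots,0)$ are both full. Below the threshold they cannot be told apart, so no estimator is even consistent.
- The hypothesis of part 2 holds in Example 3 whenever $d\log D=o(\sqrt D)$, and in particular for fixed $d$.

### 4.4 Learning the Gain

The optimal gain depends on unknown quantities. The following rule uses only $\mathcal H$ and the data. Put

$$
\hat D=\log\mathcal N(\mathcal H,1/n),\qquad \ell=\hat D/n,\qquad k=\lfloor\log\log\hat D\rfloor .
$$

Let $\mathcal W$ be the set of gains that vanish for $|t|>k$, take values in $\{0,1/k,\dots,k\}$, and are constant on $[0,1/k]$ and on each interval $(j/k,(j+1)/k]$ with $j\ge1$. Let $(\hat f_{\rm ad},\hat w)$ maximize, to within $1/\hat D$, the ratio

$$
T(f,w)=\frac{\sum_{i=1}^n w\big((y_i-f(x_i))/\ell\big)-\hat D-\sqrt{\hat D}}{\hat D\int(e^w-1)}
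$$

over $\mathcal H\times\mathcal W$. This ratio is a lower confidence bound for the highest density near the graph of $f$.

**Theorem 3.** *If $\nu/D\to c<\infty$ and $c\,I^\star>1$, then $\Pi(\hat f_{\rm ad},s\log D)\to1$.*

Not knowing $s,\alpha,q,a$ and $B$ therefore leaves the threshold unchanged.

### 4.5 Case Studies: Losses Inherit the Efficiency of Their Kernels

By Theorems 1 and 2, the ratio of the minimax sample size to that of optimally scaled EGM is

$$
\operatorname{eff}(\phi)=\sup_{b>0}\frac{I(\phi(\cdot/b))}{I^\star}.
$$

We evaluate it in the hardest case, where the margin $\Delta=a+\kappa q(0)-1$ is small.

**Theorem 4.** *Fix $a$, $q$ and $\phi$, and let $\kappa$ vary so that $\Delta\downarrow0$.*

1. *Suppose that $a<1$ and that $q(t)=q(0)-c_0|t|^m+o(|t|^m)$ near zero, with $c_0,m>0$. Then*
$$
\operatorname{eff}(\phi)\to\frac{\sup_{b>0}\,b\,\big(\int\phi-b^m\int|t|^m\phi\big)_+^2}{\int\phi^2\ \int(1-|t|^m)_+^2}.
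$$
*The limit is $1$ for $\phi=(1-|t|^m)_+$, and it is $0$ if $\int|t|^m\phi=\infty$. For $m=2$ and $K=\phi/\int\phi$, it equals*
$$
\frac{3}{5\sqrt5}\Big(\int t^2K\Big)^{-1/2}\Big(\int K^2\Big)^{-1}. \tag{4}
$$

2. *If $a=1$, then*
$$
\operatorname{eff}(\phi)\to\sup_{b>0}\frac{\big(\int\phi(t/b)\,q(t)\,dt\big)^2}{\int\phi(t/b)^2dt\ \int q^2}.
$$

Formula (4) is exactly the efficiency of the kernel $K$ in density estimation [21]. It applies to every noise density with a nondegenerate smooth peak, and gives the following values.

| Loss | Gain | Efficiency (4) |
|---|---|---|
| Truncated square | Epanechnikov | 1 |
| Andrews | Cosine | 0.999 |
| Tukey's biweight | Triweight | 0.987 |
| Exponential squared (correntropy) | Gaussian | 0.951 |
| Box (maximum consensus) | Uniform | 0.930 |
| Exponential absolute | Laplace | 0.759 |
| Geman–McClure | Cauchy | 0 |

The limit in part 2 is the matched filter ratio [24]. It equals $1$ when $\phi=q$. In dense uniform clutter, correntropy is therefore fully efficient for Gaussian noise, Geman–McClure regression for Cauchy noise, and Tukey regression for triweight noise.

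## 5. Further Insights and Perspectives

Assumption 1 excludes spaces of polynomial entropy, such as Hölder balls. We have no formula for their threshold. In dense uniform clutter we can still show that summing likelihoods attains it, in the sense of nontrivial recovery.

To avoid boundary effects, let responses lie on the circle $\mathbb R/\mathbb Z$. In this section $q$ is any bounded nonuniform density on the circle, and $\rho$ is arbitrary. Under $P_f$, the response is $f(X)+\varepsilon$ with probability $\alpha$ and is uniform otherwise. Define

$$
\Gamma(f,g)=\frac{\mathbb E_f\,q(Y-g(X))-1}{\mathbb E_f\,q(Y-f(X))-1}.
$$

This is the generalization gain of $g$, rescaled so that random guessing scores $0$ and the truth scores $1$.

**Theorem 5.** *Let $\mathcal H$ be finite, of any cardinality. For $t,\delta\in(0,1)$ put $\beta=t^2\delta/8$, and assume $\alpha\|q-1\|_\infty\le\beta/48$. Suppose that some estimator based on $n$ observations satisfies $\mathbb E_f\Gamma(f,\hat f)\ge t$ for all $f\in\mathcal H$.*

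*Then there is a data-independent probability vector $\pi$ on $\mathcal H$ with the following property. Given $n'=n+\lceil\delta n\rceil$ observations, draw $\tilde f=g$ with probability proportional to*
$$
\pi(g)\exp\Big\{\alpha\sum_{i=1}^{n'}q(y_i-g(x_i))\Big\}.
$$
*With $N=n'\alpha^2\int(q-1)^2$, every $f\in\mathcal H$ satisfies*
$$
\Pr{}_f\{\Gamma(f,\tilde f)\ge\beta/48\}\ge1-\frac{10}{\beta^2N}.
$$

So, for large $N$, once any estimator earns a constant fraction of the attainable gain, softened EGM does too with a fraction $\delta$ more data. The constant fraction may be smaller, and $\pi$ is defined by a convex program rather than in closed form.

## 6. Conclusion

When outliers overwhelm but have bounded density, the minimax threshold is attained by EGM with the gain $\log\max\{a+\kappa q,1\}$. This gain gives truncated least squares for Gaussian noise and arbitrary outliers, and the sum of likelihoods in dense uniform clutter. The cost of any other gain can be computed exactly. At small margins it is the cost of the same kernel in density estimation.

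These results are statistical, and we make no claim about the cost of computing (1). Exact thresholds for spaces of polynomial entropy under arbitrary outliers remain open.

## Appendix: Lemmas and Collected Proofs

Since $\log D=o(\log(1/s))$, we have $s^\gamma D^k\to0$ for every fixed $k$. For a gain $w$, define its envelope $\bar w(t)=w((|t|-1/D)_+)$. If $\|f-g\|_\infty\le s/D$, then $S_w(f)\le S_{\bar w}(g)$. We write $r$ for the uniform density on $(2M,2M+1/B]$. It lies outside $J$ and is bounded by $B$.

### A.1 Lemmas

**Lemma 1.** *Let $v,w$ be gains, and let $f,g\in\mathcal H$ satisfy $\|f-g\|\ge Ls$ with $L\ge1$. Then*
$$
\iint v_f\,w_g\,dy\,d\rho\le CsL^{-\gamma/2},
$$
*where $C$ depends only on $A$ and on upper bounds for $v(0)$, $\int v$ and $\int w$.*

*Proof.* Put $F(t)=\int v(z)w(z-t)\,dz$. Then $F\le v(0)\int w$. By monotonicity, $v(t/2)\le\int v/|t|$, and likewise for $w$. One of $|z|$ and $|z-t|$ is at least $|t|/2$, so

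$$
F(t)\le\frac{2\int v\int w}{|t|}. \tag{5}
$$

The double integral equals $s\int F((g-f)/s)\,d\rho$. By Assumption 2, the set where $|f-g|\le s\sqrt L$ has measure at most $AL^{-\gamma/2}$. Use the first bound on this set and (5) off it. ∎

**Lemma 2.** *Let $w$ be a gain and put $\Lambda=\int(e^w-1)$. Let $P\in\mathcal P(f^\star)$, $L\ge2$ and $t>0$. With probability at least $1-e^{-t}$, every $f\in\mathcal H$ with $\|f-f^\star\|>Ls$ satisfies*
$$
S_w(f)\le\nu\big(\Lambda+C/D+CL^{-\gamma/2}\big)+\log\mathcal N(\mathcal H,s/D)+t .
$$

*Proof.* Take a minimal $s/D$-cover. Each such $f$ has a center $g$ with $S_w(f)\le S_{\bar w}(g)$ and $\|g-f^\star\|\ge Ls/2$. The gain $v=e^{\bar w}-1$ has $\int v\le\Lambda+C/D$. Since $p\le B(1+\kappa q_{f^\star})$, Lemma 1 gives

$$
\log\mathbb E\,e^{S_{\bar w}(g)}\le n\,\mathbb E v_g\le\nu\big(\Lambda+C/D+CL^{-\gamma/2}\big).
$$

Apply Markov's inequality and a union bound over the centers. ∎

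**Lemma 3.** *Let $\nu/D\to c$, and let $v$ be a gain with $c\int h(1+v)<1$. Let $G\subset\mathcal H$ consist of $e^{D-o(D)}$ functions at mutual distance at least $sD^{4/\gamma}$. Let $Q$ have marginal $\rho$ and conditional density at most $C$. Assume that for each bounded integrable $\psi$, uniformly over $g\in G$,*

$$
\int\psi_g\,dQ=Bs\Big(\int\psi+o(1)\Big). \tag{6}
$$

*Define probability laws by $dQ_g\propto(1+v_g)\,dQ$, and put $\mathcal L_g=dQ_g^n/dQ^n$. Then*
$$
\max_{g\in G}Q_g^n\{\mathcal L_g>|G|/D\}\to0
\qquad\text{and}\qquad
\operatorname{TV}\Big(\frac1{|G|}\sum_{g\in G}Q_g^n,\ Q^n\Big)\to0 .
$$

*Proof.* The normalizing constant of $Q_g$ is $1+z_g$, where $z_g=Bs(\int v+o(1))$. By (6), under $Q_g^n$ the variable $\log\mathcal L_g$ has mean $\nu(\int h(1+v)+o(1))$ and variance $O(\nu)$. Chebyshev's inequality proves the first claim.

For $g\ne g'$, Lemma 1 gives

$$
\mathbb E_Q\,\mathcal L_g\mathcal L_{g'}=\Big(\frac{1+z_g+z_{g'}+\int v_gv_{g'}\,dQ}{(1+z_g)(1+z_{g'})}\Big)^n\le e^{C\nu/D^2}=1+o(1).
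$$

Let $Z=|G|^{-1}\sum_g\mathcal L_g\,\mathbb I\{\mathcal L_g\le|G|/D\}$. The first claim gives $\mathbb E_QZ\to1$. The diagonal terms contribute at most $1/D$ to $\mathbb E_QZ^2$, so $\mathbb E_QZ^2\le1+o(1)$. Hence $\mathbb E_Q(Z-1)^2\to0$. The density of the mixture is at least $Z$, so the total variation distance is at most $\mathbb E_Q(1-Z)_+\to0$. ∎

### A.2 Proof of Theorem 1

Let $\lambda_0$ attain the maximum in (3).

**Part 1.** Put $w=\lambda_0\phi$ and $\Lambda=\int(e^w-1)$, so that $\int w\,(a+\kappa q)=\Lambda+I(\phi)$. The variable $(Y-f^\star(X))/s$ has density at most $Cs$. On $[-M/s,M/s]$ its density is at least $Bs(a+\kappa q)$. By Chebyshev's inequality, with high probability and uniformly over the model,

$$
S_w(f^\star)\ge\nu\big(\Lambda+I(\phi)-o(1)\big).
$$

By Lemma 2 with $t=\sqrt D$, with high probability all $f$ with $\|f-f^\star\|>Ls$ satisfy

$$
S_w(f)\le\nu\big(\Lambda+1/c+CL^{-\gamma/2}+o(1)\big).
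$$

Since $I(\phi)>1/c$, a large constant $L$ leaves a gap of order $\nu$. This proves part 1.

**Part 2.** We construct a law under which a distant hypothesis outscores all hypotheses near the truth.

*Step 1: the law.* Take $e^{D-o(D)}$ functions at mutual distance at least $sD^{4/\gamma}$, and consider the $L^2$ balls of radius $sD$ around them. Each ball of a minimal $s/D$-cover meets at most one of these. So one of them is covered by $e^{o(D)}$ balls of the cover. Call its center $f^\star$, and let $G$ be the rest of the packing.

Set $\omega=aB$ where $|y-f^\star(x)|\le sD$, and $\omega=B$ on the rest of $J$. Place the remaining mass according to $r$. Since $4MB<1$ and $\alpha\to0$, this defines a law $P\in\mathcal P(f^\star)$.

Put $\mu_0=\int\phi$, $\mu_1=\int\phi\,(a+\kappa q)$ and $\mu=\max\{\mu_0,\mu_1\}$. The first-order condition in (3) gives

$$
\int\phi\,e^{\lambda_0\phi}=\mu,\qquad\int h(e^{\lambda_0\phi})=I(\phi).
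$$

This includes the case $\mu_1\le\mu_0$, where $\lambda_0=0$. We can therefore fix $\lambda>\lambda_0$ and $\zeta>0$ with

$$
\int\phi\,e^{\lambda\phi}=\mu+3\zeta,\qquad c\int h(e^{\lambda\phi})<1 .
$$

*Step 2: hypotheses near the truth.* Fix $g$ and $x$, and put $t=(g(x)-f^\star(x))/s$. Since $\int(\bar\phi-\phi)=o(1)$,

$$
\frac{\mathbb E[\bar\phi_g\mid X=x]}{Bs}\le\int\phi(z-t)\big[a+\kappa q(z)+(1-a)\,\mathbb I\{|z|>D\}\big]\,dz+o(1).
$$

Writing $\phi$ and $q$ as mixtures of indicators of centered intervals shows that $\int\phi(z-t)q(z)\,dz\le\int\phi q$. So the right side is at most $\mu_1+o(1)$ when $|t|\le D/2$. By (5), it is at most $\mu_0+o(1)$ when $|t|>D/2$.

Hence $\mathbb E S_{\bar\phi}(g)\le\nu(\mu+o(1))$ for every $g$. The summands are bounded and their total variance is $O(\nu)$. Bernstein's inequality gives $\Pr\{S_{\bar\phi}(g)>\nu(\mu+\zeta)\}\le e^{-\nu/C}$. A union bound over the $e^{o(D)}$ centers of Step 1 shows that, with high probability,

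$$
\sup\{S_\phi(f):f\in\mathcal H,\ \|f-f^\star\|\le sD\}\le\nu(\mu+\zeta). \tag{7}
$$

*Step 3: a spurious hypothesis.* For $g\in G$, Assumption 2 shows that $|g-f^\star|>2sD$ outside a set of measure $o(1)$. For such $x$, the density of $P$ equals $B(1+o(1))$ on $|y-g(x)|\le sD$. Thus (6) holds with $Q=P$.

Apply Lemma 3 with $v=e^{\lambda\phi}-1$. Under $Q_g^n$, the score $S_\phi(g)$ has mean $\nu(\mu+3\zeta+o(1))$ and variance $O(\nu)$. The event

$$
\max_{g\in G}S_\phi(g)>\nu(\mu+2\zeta)
$$

therefore has high probability under the mixture of the laws $Q_g^n$. By Lemma 3 it also has high probability under $P^n$. Together with (7), it forces $\|\hat f_\phi-f^\star\|>sD$. ∎

### A.3 Proof of Theorem 2

*Step 1: least favorable laws.* Put $v=u-1\le\kappa q$ and $\Lambda=\int v$. For $g\in\mathcal H$, define $P_g\in\mathcal P(g)$ by taking $\omega=B\max\{a,1-\kappa q_g\}$ on $J$ and placing the remaining mass according to $r$. Its conditional density on $J$ is $B(1+v_g)$.

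Under $Q$, let $Y$ be independent of $X$, with density

$$
p_0=\frac{B\,\mathbb I_J+(1-4MB-Bs\Lambda)\,r}{1-Bs\Lambda}.
$$

This law satisfies (6). Define $Q_g$ and $\mathcal L_g$ as in Lemma 3.

The function $\tilde p=(1-Bs\Lambda)\,p_0\,(1+v_g)$ agrees with the density of $P_g$ on $J$. The moment condition gives $\int_{|z|>M/s}q=O(s^\gamma)$. So off $J$, both functions are within $O(s^{1+\gamma})$ of $(1-4MB-Bs\Lambda)\,r$ in $L^1$. Since $Q_g$ is the normalization of $\tilde p$, we get, uniformly in $g$,

$$
\operatorname{TV}(P_g^n,Q_g^n)=O(ns^{1+\gamma})=O(Ds^\gamma)=o(1). \tag{8}
$$

*Step 2: part 1.* We have $\int h(1+v)=I^\star$. Lemma 3, applied to a packing of $\mathcal G$, and (8) give the statement about mixtures.

Now take a packing $G$ of $\mathcal H$ with $e^{D-o(D)}$ elements and spacing greater than both $2sD^k$ and $sD^{4/\gamma}$. For any estimator, the events $E_g=\{\|\hat f-g\|\le sD^k\}$ are disjoint. Also

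$$
Q_g^n(E_g)\le Q_g^n\{\mathcal L_g>|G|/D\}+\frac{|G|}{D}\,Q^n(E_g).
$$

Averaging over $g$ and using (8),

$$
\Pi(\hat f,sD^k)\le\max_{g\in G}Q_g^n\{\mathcal L_g>|G|/D\}+\frac1D+o(1). \tag{9}
$$

By Lemma 3 the right side tends to zero.

*Step 3: the converse in part 2.* Inequality (9) does not require $cI^\star<1$. We may now take $\log|G|=D+o(\sqrt D)$. For $\psi=v$ and $\psi=u\log u$, the $o(1)$ in (6) is $O(s^\gamma)$. So under $Q_g^n$, the variable $\log\mathcal L_g$ has mean $\nu I^\star+o(1)$ and variance $\nu(V+o(1))$. It is a sum of bounded i.i.d. terms. By the Berry–Esseen theorem, the right side of (9) tends to $\Phi(z)$.

*Step 4: attainment in part 2.* Apply Lemma 2 with $w=\phi^\star$, $L=D^k$ and $t=D^{1/4}$. With high probability, every $f$ with $\|f-f^\star\|>sD^k$ satisfies

$$
S_{\phi^\star}(f)\le\nu\Lambda+D+o(\sqrt D).
$$

Under any $P\in\mathcal P(f^\star)$, the density of $(Y-f^\star(X))/s$ is at least $Bsu$ on $\{\phi^\star>0\}\cap[-M/s,M/s]$. Since $\phi^\star\ge0$, discarding all other mass can only lower the score. Thus $S_{\phi^\star}(f^\star)$ stochastically dominates a sum of $n$ bounded i.i.d. variables whose law does not depend on $P$. This sum has mean $\nu(\Lambda+I^\star)+o(1)$ and variance $\nu(V+o(1))$. It exceeds $\nu\Lambda+D+o(\sqrt D)$ with probability $\Phi(z)+o(1)$. ∎

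### A.4 Proof of Theorem 3

Since $1/n\asymp s/D$, Assumption 1 gives $\hat D=(1+o(1))D$. Hence $\ell/s\to b:=B/c$. Counting monotone sequences gives $|\mathcal W|\le4^{k^2}$.

*Step 1: distant hypotheses.* Take a minimal $1/n$-cover. Let $\|f-f^\star\|>s\log D$ and let $g$ be the center for $f$. Then $\|g-f^\star\|\ge Ls$ with $L=\frac12\log D$.

For $w\in\mathcal W$, put $\tilde w(t)=w((|t|-1/\hat D)_+)$. Since $1/n=\ell/\hat D$, the sum in $T(f,w)$ is at most

$$
\Sigma=\sum_i\tilde w\big((y_i-g(x_i))/\ell\big).
$$

Because $w$ is constant on $[-1/k,1/k]$, we have $\int(e^{\tilde w}-1)\le(1+k/\hat D)\int(e^w-1)$.

Outside a set of measure $AL^{-\gamma/2}$ we have $|g-f^\star|>s\sqrt L$. Also $(k+1)\ell=o(s\sqrt L)$. Therefore, uniformly for $|t|\le k+1$,

$$
\int p\big(g(x)+\ell t\mid x\big)\,d\rho(x)\le B+o(1).
$$

Since $n\ell=\hat D$, it follows that $\log\mathbb E\,e^\Sigma\le(B+o(1))\,\hat D\int(e^w-1)$, uniformly in $g$ and $w$. Apply Markov's inequality and a union bound over centers and gains. With probability at least $1-4^{k^2}e^{-\sqrt{\hat D}}\to1$, we have $T(f,w)\le B+o(1)$ for all such $f$ and all $w\in\mathcal W$.

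*Step 2: the truth.* Let $w_k$ be the largest element of $\mathcal W$ below $t\mapsto\phi^\star(bt)$. It converges to that function almost everywhere. Put $\Lambda=\int(u-1)$. By dominated convergence, $\int(e^{w_k}-1)\to\Lambda/b$. The sum in $T(f^\star,w_k)$ has variance $O(D)$ and mean at least

$$
B\hat D\int w_k(t)\big(a+\kappa q(t\ell/s)\big)\,dt=B\hat D\Big(\frac{\Lambda+I^\star}{b}+o(1)\Big).
$$

So with high probability

$$
T(f^\star,w_k)\ge B+\frac{B\,(I^\star-1/c)}{\Lambda}-o(1).
$$

This exceeds the bound of Step 1 by a positive constant. ∎

### A.5 Proof of Theorem 4

Put $g=a+\kappa q-1\le\Delta$ and $\psi=\phi(\cdot/b)$. The objective in (3), for the gain $\psi$, equals

$$
\lambda\int\psi g-\int\big(e^{\lambda\psi}-1-\lambda\psi\big).
$$

For $x\ge0$ we have $x^2/2\le e^x-1-x\le e^xx^2/2$. The first inequality bounds $I(\psi)$ from above. For a lower bound, use the second with $\lambda=(\int\psi g)_+/\int\psi^2$, which is at most $\Delta\int\phi/\int\phi^2$. Uniformly in $b$, we obtain

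$$
I(\psi)=(1+O(\Delta))\,\frac{(\int\psi g)_+^2}{2\int\psi^2}.
$$

Similarly, $I^\star=(1+O(\Delta))\int g_+^2/2$. Hence

$$
\operatorname{eff}(\phi)=(1+O(\Delta))\sup_{b>0}\frac{b\,\big(\int\phi(z)\,g(bz)\,dz\big)_+^2}{\int\phi^2\ \int g_+^2}. \tag{10}
$$

If $a=1$, then $g=\kappa q$, and part 2 follows.

For part 1, the supremum in (10) is unchanged if $g$ is replaced by $g_\Delta(z)=g(\eta z)/\Delta$, where $\kappa c_0\eta^m=\Delta$. The function $g_\Delta$ is non-increasing in $|z|$ and satisfies $1-C|z|^m\le g_\Delta\le1$. It converges pointwise to $1-|z|^m$. Its positive part is eventually supported in $[-2,2]$, so $\int(g_\Delta)_+^2\to\int(1-|z|^m)_+^2$.

The function $F_\Delta(b)=\int\phi(z)\,g_\Delta(bz)\,dz$ is non-increasing in $b$ and is at most $\int\phi$. There are two cases.

If $\int|z|^m\phi<\infty$, dominated convergence gives $F_\Delta(b)\to\int\phi-b^m\int|z|^m\phi$. By monotonicity the convergence is uniform on compact sets, and $F_\Delta$ is eventually negative outside a fixed compact set. So the suprema converge.

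If $\int|z|^m\phi=\infty$, Fatou's lemma gives $F_\Delta(b_0)\to-\infty$ for each $b_0>0$. Eventually $\sup_bb\,(F_\Delta(b))_+^2\le b_0(\int\phi)^2$, so the limit is zero.

For $\phi=(1-|t|^m)_+$, the choice $b=1$ gives the value $1$, and $\operatorname{eff}\le1$ always. For $m=2$, the supremum is attained at $b^2=\int\phi/(5\int t^2\phi)$, and $\int(1-t^2)_+^2=16/15$. This gives (4). ∎

### A.6 Proof of Theorem 5

In this proof put $v=\alpha(q-1)$, $v_g(x,y)=v(y-g(x))$, $\chi=\int v^2$ and $\eta=\beta/48$. Then $\int v=0$, $|v|\le\eta$ and $N=n'\chi$. Let $P_0$ be the law under which $Y$ is uniform and independent of $X$. We have

$$
dP_f=(1+v_f)\,dP_0,\qquad\mathbb E_fv_g=\chi\,\Gamma(f,g)\le\chi .
$$

Write $\mathcal L_g=\prod_{i\le n'}(1+v_g(x_i,y_i))$ and $Z=\sum_g\pi(g)\mathcal L_g$.

*Step 1: choice of $\pi$.* Compute $\hat f$ from the first $n$ observations, and put $U=(t/2)\sum_{i>n}v_{\hat f}(x_i,y_i)$. By hypothesis $\mathbb E_fU\ge t^2(n'-n)\chi/2$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\log\mathbb E_0e^U\le t^2(n'-n)\chi/4$. Also $n'-n\ge\delta n'/2$. The variational formula for relative entropy gives $\mathbb E_0Z\log Z\ge\beta N$ for every $\pi$.

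Choose $\pi$ to minimize $\mathbb E_0Z\log Z$, as in [6]. Differentiating toward the point mass at $f$ gives $\mathbb E_0(\mathcal L_f-Z)\log Z\ge0$. Thus $\mathbb E_f\log Z\ge\beta N$ for every $f\in\mathcal H$.

*Step 2: concentration.* Let $Z^{(i)}$ be $Z$ with observation $i$ omitted. Then $Z/Z^{(i)}=1+\bar v(x_i,y_i)$, where $\bar v$ is an average of the functions $v_g$ whose weights do not involve observation $i$. Hence $\mathbb E_f\log^2(Z/Z^{(i)})\le2\chi$. The Efron–Stein inequality gives $\operatorname{Var}_f\log Z\le2N$. So $Z\ge e^{\beta N/2}$ except with probability $8/(\beta^2N)$.

*Step 3: from products to sums.* Put

$$
W_g=\exp\Big\{\sum_iv_g(x_i,y_i)-\frac N2\Big\},\qquad R_g=\frac N2-\Big(\frac12-\eta\Big)\sum_iv_g(x_i,y_i)^2 .
$$

The weights defining $\tilde f$ are proportional to $\pi(g)W_g$. Since $\log(1+x)\le x-(\frac12-\eta)x^2$ for $|x|\le\eta$, we have $\mathcal L_g\le W_ge^{R_g}$.

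Let $\theta=16/\beta$, so that $\theta\eta=1/3$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
\mathbb E_f\Big[(1+v_g)\,e^{-\theta(1/2-\eta)v_g^2}\Big]\le1+\chi\Big(1-\frac\theta2+2\theta\eta+\frac{\theta^2\eta^2}2\Big).
$$

Thus $\mathbb E_f\mathcal L_ge^{\theta R_g}\le e^{2N}$, and so $\mathbb E_f\big[\mathcal L_g\,\mathbb I\{R_g>\beta N/8\}\big]\le1$. By Markov's inequality, the hypotheses with $R_g>\beta N/8$ contribute at most $\frac12e^{\beta N/2}$ to $Z$, except with probability $2e^{-\beta N/2}$. Outside the exceptional events of Steps 2 and 3,

$$
\sum_g\pi(g)W_g\ge\tfrac12e^{3\beta N/8}.
$$

*Step 4: conclusion.* For $|x|\le\eta$ we have $e^x\le1+x+(1+\eta)x^2/2$. If $\Gamma(f,g)<\eta$, this gives $\mathbb E_fW_g\le e^{3\eta N}=e^{\beta N/16}$. The probability of drawing such a $g$ is therefore at most

$$
\frac8{\beta^2N}+2e^{-\beta N/2}+2e^{-\beta N/4}\le\frac{10}{\beta^2N},
$$

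where we used $e^{-x}\le1/x$ and $\beta\le1/8$. ∎
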